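# A Spectral Threshold for Separation in Secure Source-Channel Wiretapping with a Weak Eavesdropper

Claude

*Autonomous unpublished manuscript*

**Abstract.** Secure transmission of a finite memoryless source over a wiretap channel is studied, with side information at both the legitimate receiver (Bob) and the eavesdropper (Eve). Separate source and channel coding is known to be optimal under two less-noisy conditions, and to fail in some examples. We treat the regime where the capacity $C_Z$ of Eve's channel is small. The main channel is assumed regular, as is every binary-input channel of positive capacity, and the source is assumed to have no common part with Eve's side information.

The outcome depends on one number $\gamma$, the largest power for which $K_E\preceq K_B^\gamma$, where $K_B$ and $K_E$ are the conditional expectation matrices of the side informations. If $\gamma>1$ and $C_Z$ is below a positive threshold, separation is exactly optimal for every distortion measure, and the rate-distortion-equivocation region has a single-letter form. This covers sources about which Eve has more mutual information than Bob, where the known outer bound is loose. If $\gamma<1$, separation is strictly suboptimal for lossless transmission at every small positive $C_Z$, and its largest loss in equivocation is $C_Z^{1/(1-\gamma)+o(1)}$. At $\gamma=1$ we show only that the loss is smaller than every power of $C_Z$.

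## I. Introduction

A sensor (Alice) reports a sequence of measurements to a second sensor (Bob) over a noisy channel, and a third one (Eve) overhears the transmission. Bob and Eve each hold measurements correlated with those of Alice. Bob must meet a distortion target, while Eve should remain as uncertain as possible. Alice can compress the source and then protect the resulting bits, or she can let the channel input depend on the source directly. We ask when the second option is better, and by how much.

The model combines the wiretap channel of Wyner [4] and Csiszár and Körner [5] with Wyner–Ziv source coding [6]. Merhav [7] proved that separation is optimal when both observations of Eve are degraded. Villard, Piantanida and Shamai [1], [3] gave inner and outer bounds for arbitrary sources and channels. They proved that separation is optimal when Bob has the less noisy side information, or when Eve has the less noisy channel. They also found that uncoded transmission can beat their digital scheme when Bob has no side information. Their hybrid scheme [2], [3] is optimal for a Gaussian model in which Bob again has none. The general case in which Bob has the better channel, but not the less noisy side information, was left open.

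In this paper, we study that case when Eve's channel has small capacity, under the two assumptions of Section II-A. The boundary between success and failure of separation turns out not to be the less-noisy order. It is a comparison of variances: does some function of the source have a conditional mean of larger variance for Eve than for Bob? If Bob wins every such comparison by a fixed factor, separation is exactly optimal. If Eve wins one, parity checks of growing degree give a strict gain for lossless transmission. We find the exponent of the largest gain that any code can obtain.

The main difficulty is the converse. The less-noisy order [8] is equivalent to a $\chi^2$ comparison at every input law (Makur and Polyanskiy [9]). Here the comparison is available at one input law only, and it does not imply the corresponding inequality for mutual information. We pass to $\chi^2$ divergences, which tensorize [10], and use the weakness of Eve's channel to pass back. This argument draws on smoothed Brascamp–Lieb inequalities [12], on Samorodnitsky's comparison of noise with erasures [13], and on Sinkhorn scaling [14]. The direct part uses the hybrid coding theorem of [2], amplification by parities as in [15], and the pinching argument of [16].

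Section II states the results. Section III derives the main theorem from an inner and an outer bound, which are proved in Sections IV and V. Section VI treats binary examples.

### Notations

Logarithms are natural, except in Section VI. We write $[x]_+=\max(0,x)$, and $X-Y-Z$ denotes a Markov chain. Relative entropy is denoted by $\mathsf{KL}$, and conditional relative entropies are averaged over the conditioning variables. For symmetric operators, $K\preceq K'$ means that $K'-K$ is positive semidefinite.

For a channel $N$, the channel $N^{(\theta)}$ delivers the output of $N$ with probability $\theta$ and an erasure symbol otherwise. The same superscript is used for distributions.

For $M\ge1$, $0<\delta\le1$ and $0\le x\le M$, a comparison of second derivatives gives

$$x^{1+\delta}-1-(1+\delta)(x-1)\le\delta(1+\delta)M^\delta\,(x\ln x-x+1).\tag{1}$$

In particular, when the likelihood ratio is at most $M$,

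$$\mathsf{KL}\le\chi^2\le2M\,\mathsf{KL}.\tag{2}$$

## II. Problem Definition and Main Results

### A. Problem Definition

All alphabets are finite. Alice, Bob and Eve observe $A^n$, $B^n$ and $E^n$, drawn i.i.d. from $p(abe)$. Every letter has positive probability, and $|\mathcal A|\ge2$. The memoryless channel has input $X$ and outputs $Y$ at Bob and $Z$ at Eve. Its marginal channels $W_Y$ and $W_Z$ have capacities $C_Y$ and $C_Z$. Outputs that cannot occur are deleted. The channels from $A$ to $B$ and to $E$ are $W_B$ and $W_E$. A bounded distortion measure $d$ is given.

**Definition 1.** An $(n,m)$-code consists of a stochastic encoder from $A^n$ to $X^m$ and an estimate $\hat A^n$ computed from $(Y^m,B^n)$. A tuple $(k,D,\Delta)\in\mathbb R_+^3$ is *achievable* if, for every $\varepsilon>0$, some code satisfies

$$\frac mn\le k+\varepsilon,\qquad\frac1n\sum_i\mathbb E\,d(A_i,\hat A_i)\le D+\varepsilon,\qquad\frac1nH(A^n|E^nZ^m)\ge\Delta-\varepsilon.$$

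The achievable tuples form the region $\mathcal R^*$, and $\Delta^*(k,D)$ is the largest achievable $\Delta$.

The digital scheme of [1, Theorem 1] uses source variables $U-V-A-(B,E)$ and independent channel variables $Q-T-X-(Y,Z)$ such that

$$I(U;A|B)\le kI(Q;Y),\qquad I(V;A|B)\le kI(T;Y),\qquad\mathbb E\,d(A,\hat A(V,B))\le D.\tag{3}$$

It achieves the equivocation

$$H(A|UE)-\Big[I(V;A|UB)-k\big(I(T;Y|Q)-I(T;Z|Q)\big)\Big]_+.\tag{4}$$

Let $\mathcal R_{\rm in}$ be the resulting region, and let $\Delta_{\rm in}(k,D)$ be the supremum of (4). We say that *separation is optimal* if $\mathcal R^*=\mathcal R_{\rm in}$.

Let $R(D)$ be the Wyner–Ziv function, that is, the minimum of $I(V;A|B)$ under the last constraint in (3). Only pairs with $R(D)\le kC_Y$ are feasible, and we consider no others. Taking $U$ and $Q$ constant gives a Wyner–Ziv code followed by a wiretap code, with equivocation

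$$\Delta_{\rm sep}(k,D)=\max_{(T,X):\,R(D)\le kI(T;Y)}\ H(A|E)-\Big[R(D)-k\big(I(T;Y)-I(T;Z)\big)\Big]_+.\tag{5}$$

The *loss of separation* is

$$\Gamma=\sup_{d,k,D}\big(\Delta^*(k,D)-\Delta_{\rm in}(k,D)\big).$$

**Definition 2.** On the zero-mean functions of $A$, with the inner product of $L^2(p_A)$, let

$$K_Bf=\mathbb E\big[\mathbb E[f(A)|B]\,\big|\,A\big],$$

and define $K_E$ in the same way. Then $0\preceq K_B\preceq I$ and $\langle f,K_Bf\rangle=\operatorname{Var}\mathbb E[f(A)|B]$. The *index* of the source is

$$\gamma=\sup\{g>0:\ K_E\preceq K_B^{\,g}\}\in[0,\infty],\qquad\sup\emptyset=0.$$

Given an input law $\pi$, the operators $K_Y$ and $K_Z$ on zero-mean functions of $X$ are defined likewise. The output laws are denoted by $\pi_Y$ and $\pi_Z$.

The main theorem uses two assumptions.

- **(A1)** No nonconstant function of $A$ is also a function of $E$. Equivalently, $\|K_E\|<1$.
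- **(A2)** The main channel is *regular*: $|\mathcal X|\ge2$, the rows of $W_Y$ are linearly independent, and its capacity-achieving input law has full support.

### B. Main Results

**Theorem 1 (Threshold and exponent).** Fix a source satisfying (A1) and a main channel satisfying (A2). There is $c_0>0$ such that, for every channel $W_Z$ with $0<C_Z\le c_0$, we have $\Delta_{\rm in}=\Delta_{\rm sep}$ and the following hold.

1. If $\gamma>1$, then $\mathcal R^*=\mathcal R_{\rm in}$ for every distortion measure. The region is given by $R(D)\le kC_Y$ and $\Delta\le\Delta_{\rm sep}(k,D)$.
2. If $\gamma<1$, then $\mathcal R^*\ne\mathcal R_{\rm in}$ for the Hamming distortion, already at $D=0$. Moreover,
$$\Gamma=C_Z^{\frac1{1-\gamma}+o(1)}\qquad\text{as }C_Z\to0.$$
3. If $\gamma=1$, then $\Gamma=O(C_Z^r)$ for every fixed $r$.

The estimates are uniform over $W_Z$ and its output alphabet.

The three cases have a direct reading. We have $\gamma<1$ exactly when some $f$ satisfies $\operatorname{Var}\mathbb E[f|E]>\operatorname{Var}\mathbb E[f|B]$. We have $\gamma>1$ exactly when $K_E\preceq\theta K_B$ for some $\theta<1$ (Lemma 1). No degradedness or less-noisy relation between $Y$ and $Z$ is assumed.

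The scale for $\Gamma$ is the total leakage. A capacity-achieving $T=X$ in (5) gives

$$H(A|E)-\Delta_{\rm sep}(k,D)\le\big[R(D)-k(C_Y-C_Z)\big]_+\le H(A)\,C_Z/C_Y\tag{6}$$

whenever $C_Z\le C_Y$. Leakage therefore occurs only for $k$ within $O(C_Z)$ of the Shannon limit $R(D)/C_Y$.

Theorem 1 follows from the next two bounds, which need neither (A1) nor (A2). The first is proved in Section IV.

**Theorem 2 (Inner bound).** Let $d$ be the Hamming distortion, and let $T-X-(Y,Z)$ satisfy

$$k\big(I(T;Y)-I(T;Z)\big)<H(A|B)<kI(T;Y).$$

Let $\sigma$ be the smaller of the two gaps in this display. Let $\varphi(T)$ and $F(A^L)$ have zero mean and take values in $[-1,1]$. Suppose that

$$G=\tfrac14\operatorname{Var}\mathbb E[\varphi|Z]\cdot\operatorname{Var}\mathbb E[F|E^L]-\operatorname{Var}\mathbb E[F|B^L]>0.$$

Then

$$\Delta^*(k,0)\ge H(A|E)-H(A|B)+k\big(I(T;Y)-I(T;Z)\big)+G\min\Big\{\frac1L,\frac{\sigma}{2I(T;Z)}\Big\}.$$

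For $\lambda\in[0,1]$, let $C_\lambda$ be the maximum of $I(T;Y)-\lambda I(T;Z)$ over $T-X-(Y,Z)$. The second bound is proved in Section V.

**Theorem 3 (Outer bound).** Let $0<g\le1$, $0<\theta<1$ and $0<\delta\le\frac12$ satisfy

$$K_E\preceq(\theta K_B)^g,\qquad\theta(1+\delta)\big(\min_bp(b)\big)^{-\delta}\le1.\tag{7}$$

Suppose that each $C_\lambda$ is attained with an input law $\pi$ such that

$$\min_x\pi(x)\ge q,\qquad\min_y\pi_Y(y)\ge q,\qquad K_Z\preceq tK_Y,\tag{8}$$

where $0<t\le s:=q\delta/2$. Put $\xi=0$ if $g=1$, and $\xi=(t/s)^{1/(1-g)}$ otherwise. Then every achievable tuple satisfies

$$R(D)\le kC_\lambda+\lambda\big(H(A|E)-\Delta+k\xi\big)\qquad\text{for all }\lambda\in[0,1].\tag{9}$$

Consequently, $\Delta^*(k,D)\le\Delta_{\rm in}(k,D)+k\xi$.

### C. Coding Scheme Based on Parities

Suppose a channel symbol is correlated with a product of $j$ copies of a zero-mean function of the source, evaluated on disjoint blocks. Part of Bob's channel output is then predictable from $B^n$, which wastes a rate of order $\alpha^j$. Part of Eve's output is predictable from $E^n$, which saves a leakage of order $C_Z\eta^j$. Here $\alpha$ and $\eta$ are the variances of the two conditional means of the function.

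If $\eta>\alpha$, the saving exceeds the waste once $j$ is of order $\ln(1/C_Z)$. If $\eta=\alpha^\gamma$, the net gain is of order $C_Z^{1/(1-\gamma)}$. Theorem 3 shows that no other code has a better exponent.

## III. The Case of a Weak Eavesdropper

In this section, we assume (A1) and (A2) and deduce Theorem 1 from Theorems 2 and 3.

### A. Channel Estimates

By (A2), for some $\delta_0>0$ the set $\mathcal P$ of input laws with $I(X;Y)\ge C_Y-\delta_0$ is a compact subset of the open simplex. Hence there are $q,\sigma_0>0$, depending only on $W_Y$, such that

$$\pi(x)\ge q,\qquad\pi_Y(y)\ge q,\qquad K_Y\succeq\sigma_0I\qquad\text{for all }\pi\in\mathcal P.$$

Assume from now on that $C_Z\le\min\{\delta_0,C_Y/2\}$. A pair $(T,X)$ attaining $C_\lambda$ has $I(T;Y)\ge C_Y-C_Z$. Its input law thus belongs to $\mathcal P$, and $I(X;Y|T)\le C_Z$.

For $\pi\in\mathcal P$, the trace of $K_Z$ equals $\chi^2(P_{XZ}\|P_XP_Z)$. By (2), it lies between $I(X;Z)$ and $2I(X;Z)/q$. Concavity of mutual information gives $I(X;Z)\ge qC_Z$. Therefore

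$$\frac{qC_Z}{|\mathcal X|}\le\|K_Z\|\le\frac{2C_Z}q,\qquad K_Z\preceq tK_Y\quad\text{with}\quad t=\frac{2C_Z}{q\sigma_0}.\tag{10}$$

### B. The Digital Region

**Proposition 1.** Let $\omega\in(0,1]$ satisfy $I(U;A|E)\ge\omega I(U;A|B)$ for all $U-A-(B,E)$. If variables satisfying (3) have $I(Q;Z)\le\omega I(Q;Y)$, then (4) is at most $\Delta_{\rm sep}(k,D)$. In particular, $\Delta_{\rm in}=\Delta_{\rm sep}$ when $C_Z$ is small enough.

*Proof.* Expression (4) is at most $H(A|E)$. By the Markov chains, it is also at most

$$H(A|E)-I(V;A|B)+k\big(I(T;Y)-I(T;Z)\big)+\big[I(U;A|B)-I(U;A|E)\big]-k\big[I(Q;Y)-I(Q;Z)\big].$$

The first bracket is at most $(1-\omega)I(U;A|B)\le(1-\omega)kI(Q;Y)$. The second is at least $(1-\omega)I(Q;Y)$. Since $R(D)\le I(V;A|B)\le kI(T;Y)$, the first claim follows.

Under (A1), the strong data processing inequality [11] gives $\omega>0$ with $I(U;E)\le(1-\omega)I(U;A)$ for all $U$. This $\omega$ satisfies the hypothesis.

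Let $\pi$ be the law of $X$ in (3). If $\pi\notin\mathcal P$, then $R(D)\le k(C_Y-C_Z)$, so $\Delta_{\rm sep}=H(A|E)$ by (6). If $\pi\in\mathcal P$, then (2) and (10) give, for every input law $r$,

$$\mathsf{KL}(rW_Z\|\pi_Z)\le\chi^2(rW_Z\|\pi_Z)\le t\,\chi^2(rW_Y\|\pi_Y)\le\frac{2t}q\,\mathsf{KL}(rW_Y\|\pi_Y).$$

Thus $I(Q;Z)\le\omega I(Q;Y)$ as soon as $2t/q\le\omega$. ∎

### C. The Index and Test Functions

**Lemma 1.** If $0<g<\gamma$, then $K_E\preceq(\theta K_B)^g$ for some $\theta\in(0,1)$. Conversely, $K_E\preceq\theta K_B$ with $\theta<1$ implies $\gamma>1$.

*Proof.* Choose $g'>g$ with $K_E\preceq K_B^{g'}\preceq K_B^g$. Let $f$ lie in the kernel of $K_B^g-K_E$. Then $\langle f,K_B^gf\rangle=\langle f,K_B^{g'}f\rangle$, so $f=f_0+f_1$ with $K_Bf_0=0$ and $K_Bf_1=f_1$. Also $K_Ef_0=0$, whence $\|f_1\|^2=\langle f_1,K_Ef_1\rangle$. By (A1), $f_1=0$.

The positive semidefinite operator $K_B^g-K_E$ therefore has the same kernel as $K_B^g$, and it dominates a positive multiple of $K_B^g$. This proves the first claim. The second holds because $\theta K_B\preceq K_B^g$ for $g$ close to $1$. ∎

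For a zero-mean function $h$ of a block of source letters, let $\|h\|_B$ and $\|h\|_E$ be the $L^2$ norms of its conditional means given the corresponding blocks of $B$ and $E$. These seminorms are bounded by $\|h\|_2$.

**Lemma 2.** If $\gamma<g<1$, there are an integer $\ell$ and a zero-mean function $f:\mathcal A^\ell\to[-1,1]$ such that $\eta=\|f\|_E^2$ and $\alpha=\|f\|_B^2$ satisfy $\alpha^g<\eta<1$.

*Proof.* Any such $f$ has $\eta\le\|K_E\|<1$, by tensorization [10]. Since $g>\gamma$, there is a zero-mean $h_0(A)$ of unit norm with

$$x:=\langle h_0,K_Eh_0\rangle>y:=\langle h_0,K_B^gh_0\rangle.$$

If $y=0$, a multiple of $h_0$ proves the lemma. Assume $y>0$.

Decompose $h_0^{\otimes i}$ along the eigenspaces of $K_B^{\otimes i}$. There are at most $J=(i+1)^{|\mathcal A|}$ distinct eigenvalues. By the triangle inequality, some component $h$, with eigenvalue $\alpha_1$, has $\|h\|_E^2\ge x^i/J^2$. It also satisfies $\|h\|_2\le1$ and $\alpha_1^g\|h\|_2^2\le y^i$. Put $h_1=h/\|h\|_2$ and $\eta_1=\|h_1\|_E^2$. Then $\|h_1\|_B^2=\alpha_1$, and

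$$\eta_1\ge x^i/J^2,\qquad\alpha_1^g\le\eta_1J^2(y/x)^i.\tag{11}$$

It remains to make this function bounded. Let $S$ be the sum of $h_1$ over $N$ disjoint blocks, divided by $\sqrt N$. Its three norms equal those of $h_1$. Clip $S$ to $[-i,i]$ and subtract the mean, obtaining $h_2$. For a standard normal $S_0$ we have $\mathbb E[|S_0|-i]_+^2<e^{-i^2/2}$. The central limit theorem, with bounded fourth moments, therefore gives $\|h_2-S\|_2\le e^{-i^2/4}$ for large $N$.

Set $f=h_2/(2i)$. For large $i$,

$$\eta\ge\frac{\eta_1}{16i^2},\qquad\alpha^g\le2\alpha_1^g+2e^{-gi^2/2}.$$

By (11), the last expression is $\eta_1$ times a factor exponentially small in $i$. Hence $\alpha^g<\eta$ for large $i$. ∎

**Lemma 3.** Let $(T,X)$ attain $C_1$. If $C_Z$ is small enough, there is a zero-mean $\varphi(T)$ with values in $[-1,1]$ such that

$$\tau:=\operatorname{Var}\mathbb E[\varphi|Z]\ge\frac{q^2C_Z}{4|\mathcal X|}.$$

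*Proof.* Let $\psi$ be a unit eigenfunction of $K_Z$ for its largest eigenvalue, so that $|\psi|\le q^{-1/2}$. Let $b_0>0$ be the least $\ell_1$ distance between two rows of $W_Y$. For any input law $r$, Pinsker's inequality gives

$$I(X;Y)\ge\frac{b_0^2}8\Big(1-\sum_xr(x)^2\Big),\qquad\text{while}\qquad\operatorname{Var}_r\psi\le\frac2q\Big(1-\sum_xr(x)^2\Big).$$

Apply this conditionally on $T$. Since $I(X;Y|T)\le C_Z$, we get $\mathbb E\operatorname{Var}(\psi|T)\le16C_Z/(qb_0^2)\le\frac12$ for small $C_Z$.

Let $\psi'=\mathbb E[\mathbb E[\psi|T]\,|\,X]$. Then $\langle\psi,\psi'\rangle=\operatorname{Var}\mathbb E[\psi|T]\ge\frac12$. With $\varphi=\sqrt q\,\mathbb E[\psi|T]$,

$$\tau=q\langle\psi',K_Z\psi'\rangle\ge q\|K_Z\|\langle\psi,\psi'\rangle^2\ge q\|K_Z\|/4.$$

Now use (10). ∎

### D. End of Proof of Theorem 1

*Upper bounds.* Let $0<g\le1$ and $g<\gamma$. Lemma 1 provides $\theta$, and (7) then holds for a small $\delta$. By Section III-A, Theorem 3 applies for small $C_Z$, with $t=O(C_Z)$.

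If $\gamma>1$, take $g=1$. Together with Proposition 1, this proves the first assertion.

Otherwise, observe from (6) that $\Delta_{\rm sep}=H(A|E)$ when $k\ge2H(A)/C_Y$. Only bounded $k$ contribute to $\Gamma$, so

$$\Gamma=O\big(C_Z^{1/(1-g)}\big)\qquad\text{for every }0<g<\gamma.$$

This proves the third assertion, and the upper bound in the second when $\gamma>0$. For $\gamma=0$, the upper bound is (6).

*Lower bound.* Let $\gamma<g<1$. Then $K_B\ne I$, so $H(A|B)>0$. Take $f$ from Lemma 2, and $(T,X)$ and $\varphi$ from Lemma 3. Let $j$ be the least positive integer with $\eta^{j(1-g)/g}\le\tau/8$. Let $F$ be the product of $f$ over $j$ disjoint blocks, so that $L=\ell j=O(\ln(1/C_Z))$. Since $\alpha^j\le\eta^{j/g}\le\tau\eta^j/8$,

$$G=\frac{\tau\eta^j}4-\alpha^j\ge\frac{\tau\eta^j}8\ge\eta\Big(\frac\tau8\Big)^{1/(1-g)}.$$

Choose

$$k=\frac{H(A|B)}{I(T;Y)-I(T;Z)/2}\ge\frac{H(A|B)}{C_Y}.$$

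Both gaps in Theorem 2 then equal $kI(T;Z)/2$. For the Hamming distortion, $R(0)=H(A|B)$, and Proposition 1 gives $\Delta_{\rm in}(k,0)\le H(A|E)-H(A|B)+kC_1$. Theorem 2 yields

$$\Delta^*(k,0)-\Delta_{\rm in}(k,0)\ge G\min\Big\{\frac1L,\frac k4\Big\}\ge\frac{c_g\,C_Z^{1/(1-g)}}{\ln(1/C_Z)},$$

where $c_g>0$ does not depend on $W_Z$. One fixed $g$ proves strict suboptimality, and letting $g\downarrow\gamma$ gives the exponent. ∎

## IV. Proof of Theorem 2 (Inner Bound)

*Hybrid coding.* We use [2, Theorem 3], proved in [3, Section VII], with $U$ constant and $V=(A,X)$. It then reads as follows. For any conditional law $p(x|a)$ with $H(A|B)\le I(X;Y|B)$, zero distortion is achievable at $k=1$ with equivocation

$$H(A|E)-\max\big\{I(A;Z|E),\ H(A|B)-I(X;Y|B)+I(X;Z|E)\big\}.\tag{12}$$

We apply this to blocks of $n_0$ source letters and $\lceil kn_0\rceil$ uses of the channel from $T$ to $(Y,Z)$. Alice generates $X$ from $T$ herself.

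*Coupling.* Give a group of $L$ source letters and one symbol $T$ the joint law

$$p(a^L)\,p(t)\,\big(1+F(a^L)\varphi(t)\big).$$

Its marginals are $p(a^L)$ and $p(t)$. With respect to the product of its marginals, the pair $(B^L,Y)$ has density $1+\mathbb E[F|B^L]\,\mathbb E[\varphi|Y]$. The pair $(E^L,Z)$ has the analogous density, which is at most $2$. Write $i_B=I(B^L;Y)$ and $i_E=I(E^L;Z)$. By (2),

$$i_B\le\operatorname{Var}\mathbb E[F|B^L],\qquad i_E\ge\tfrac14\operatorname{Var}\mathbb E[F|E^L]\operatorname{Var}\mathbb E[\varphi|Z].$$

Thus $G\le i_E-i_B$ and $i_B\le i_E\le I(T;Z)$.

Let $\rho=\min\{1/L,\ \sigma/(2I(T;Z))\}$. The two gaps add up to $kI(T;Z)$, so $\rho\le k/4$. Form $\lfloor\rho n_0\rfloor$ disjoint groups coupled as above. Draw the remaining symbols $T$ independently from $p(t)$. Below, all quantities are per source letter, in the limit $n_0\to\infty$.

*Distortion at Bob.* The conditional information $I(X;Y|B)$ in (12) becomes

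$$kI(T;Y)-\rho i_B\ge H(A|B)+\sigma/2.$$

The condition for zero distortion is therefore met.

*Equivocation rate at Eve.* The first term in the maximum is at most $\rho I(T;Z)\le\sigma/2$. The second equals

$$H(A|B)-k\big(I(T;Y)-I(T;Z)\big)-\rho(i_E-i_B),$$

which is at least $\sigma/2$. The maximum is thus the second term. Since $i_E-i_B\ge G$ and $\mathcal R^*$ is closed, the theorem follows. ∎

## V. Proof of Theorem 3 (Outer Bound)

### A. Inequalities for Relative Entropy

For any law of $O^n$ and any product reference $\mu^n$, erasing coordinates independently gives

$$\mathsf{KL}\big(P_{O^n}^{(\theta)}\,\big\|\,(\mu^{(\theta)})^n\big)\le\theta\,\mathsf{KL}(P_{O^n}\|\mu^n).\tag{13}$$

Indeed, expand both sides by the chain rule. Conditioning on all earlier coordinates, instead of the unerased ones, can only increase each term.

**Lemma 4.** Let $N_1,N_2$ be channels with a common input alphabet. Let $\mu_1,\mu_2$ be their output laws for an input law of full support. Let $b\in[0,\infty]$, with $\infty\cdot0=0$. Suppose that, for every input law $r$ and every channel $\tilde N$,

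$$\mathsf{KL}(r\tilde N\|\mu_1)\le\mathsf{KL}(rN_2\|\mu_2)+b\,\mathsf{KL}(\tilde N\|N_1|r)+h.$$

Let $(S,I^n,O^n)$ have any joint law. Let $\bar O^n$ be obtained from $I^n$ through $N_2^n$, with independent channel noise. Then

$$\mathsf{KL}(P_{O^n|S}\|\mu_1^n)\le\mathsf{KL}(P_{\bar O^n|S}\|\mu_2^n)+b\,\mathsf{KL}(P_{O^n|I^nS}\|N_1^n)+nh.$$

*Proof.* Replace $\bar O_i$ by $O_i$ one coordinate at a time, and put $S_i=(S,O^{i-1},\bar O_{i+1}^n)$. By the chain rule, step $i$ changes the divergence by

$$\mathsf{KL}(P_{O_i|S_i}\|\mu_1)-\mathsf{KL}(P_{\bar O_i|S_i}\|\mu_2)\le b\,\mathsf{KL}(P_{O_i|I_iS_i}\|N_1)+h.$$

The inequality is the hypothesis, applied conditionally on $S_i$. By convexity, the last divergence can only increase if we also condition on $I^n$. It then equals $\mathsf{KL}(P_{O_i|I^nSO^{i-1}}\|N_1)$. Summing over $i$ proves the lemma. ∎

**Lemma 5.** Let $\mu$ be a law with all masses at least $1/M$, and let $u$ be any law on the same alphabet. Let $v$ be a law on that alphabet extended by the erasure symbol. For $\theta,\delta\in(0,1]$,

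$$\mathsf{KL}(v\|\mu^{(\theta)})\le\Big(1+\frac1\delta\Big)\mathsf{KL}(v\|u^{(\theta)})+\theta(1+\delta)M^\delta\,\mathsf{KL}(u\|\mu).$$

*Proof.* Assume that the right side is finite. Let $l=\ln(u/\mu)$, and set $l=0$ at the erasure symbol. The left side equals $\mathsf{KL}(v\|u^{(\theta)})+\mathbb E_vl$. The variational formula for relative entropy gives

$$\delta\,\mathbb E_vl\le\mathsf{KL}(v\|u^{(\theta)})+\ln\mathbb E_{u^{(\theta)}}e^{\delta l}\le\mathsf{KL}(v\|u^{(\theta)})+\theta\Big(\mathbb E_\mu(u/\mu)^{1+\delta}-1\Big).$$

Apply (1) with $x=u/\mu\le M$. ∎

### B. Smoothing

Let $\mu$ be a law of full support on a finite set, $P$ any law on that set, and $N$ a channel from it. Put $\nu=\mu N$. For a nonnegative measure $P'$, and for a positive function $w$ on the support of $P$, define

$$\|P'\|_N^2=\sum_o\frac{(P'N)(o)^2}{\nu(o)},\qquad\Phi_N(w)=\ln\|wP\|_N^2-2\,\mathbb E_P\ln w.$$

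By Cauchy–Schwarz, $\|P'\|_N$ is at least the total mass of $P'$.

**Lemma 6.** Every $w$ satisfies $\mathsf{KL}(PN\|\nu)\le\Phi_N(w)$. Moreover, there are a function $w$ and a channel $\tilde N$ such that

$$\Phi_N(w)=\mathsf{KL}(P\tilde N\|\nu)-2\,\mathsf{KL}(\tilde N\|N|P).\tag{14}$$

*Proof.* With $O$ the output of $N$ under $P$,

$$\|wP\|_N^2=\mathbb E\Big[\frac{(PN)(O)}{\nu(O)}\,\mathbb E[w|O]^2\Big].$$

Two applications of Jensen's inequality give the first claim.

The function $\Phi_N$ is invariant under scaling of $w$. On the set $\max w=1$, it tends to infinity when a coordinate of $w$ tends to zero. It therefore has a minimizer $w$. Put $h=(wP)N/\nu$ and $S=\|wP\|_N^2$. Stationarity gives

$$w(i)\sum_oN(o|i)h(o)=S\qquad\text{for every }i\text{ in the support of }P.$$

Thus $\tilde N(o|i)=N(o|i)h(o)w(i)/S$ is a channel, and $P\tilde N=\nu h^2/S$. With expectations taken under $P$ and $\tilde N$,

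$$\mathsf{KL}(P\tilde N\|\nu)=2\,\mathbb E\ln h-\ln S,\qquad\mathsf{KL}(\tilde N\|N|P)=\mathbb E\ln h+\mathbb E\ln w-\ln S.$$

These identities give (14). ∎

### C. Comparison of the Two Receivers

The next inequality is the core of the converse.

**Proposition 2.** Assume (7), and let $\pi$ satisfy (8) with $t\le s$. For any stochastic encoder from $A^n$ to $X^m$, put

$$J_B=\mathsf{KL}(P_{Y^m|B^n}\|\pi_Y^m),\qquad J_E=\mathsf{KL}(P_{Z^m|E^n}\|\pi_Z^m).$$

Then $J_E\le J_B+m\xi$.

*Proof.* Let $P$ be the law of $(A^n,X^m)$, and let $\mu=p_A^n\times\pi^m$. Consider the channels

$$N_0=W_E^n\otimes W_Z^m,\qquad N_1=(W_B^{(\theta)})^n\otimes(W_Y^{(s)})^m.$$

Then $J_E=\mathsf{KL}(PN_0\|\mu N_0)$. Block superscripts on random variables are omitted in this proof.

*Step 1: a bound on the smoothed norm.* Take $w$ and $\tilde N$ from (14) for $N_1$, and put $\Phi=\Phi_{N_1}(w)\ge0$. We claim that

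$$\Phi\le\delta J_B.\tag{15}$$

Let $(B',Y')$ be the output of $\tilde N$ with input $(A,X)\sim P$. Also generate $B$ and $Y$ from $A$ and $X$ through the true channels, with independent noise. Denote the joint law by $\tilde P$. By the chain rule, $\mathsf{KL}(\tilde N\|N_1|P)=\kappa_1+\kappa_2$, where

$$\kappa_1=\mathsf{KL}\big(\tilde P_{B'|AX}\|(W_B^{(\theta)})^n\big),\qquad\kappa_2=\mathsf{KL}\big(\tilde P_{Y'|AXB'}\|(W_Y^{(s)})^m\big).$$

Write $\mu N_1=\nu_B\times\nu_Y$. Since $A$ has law $p_A^n$, data processing gives

$$\mathsf{KL}(\tilde P_{B'}\|\nu_B)\le\kappa_1.\tag{16}$$

By Lemma 5, (7) and data processing, the channels $W_B^{(\theta)}$ and $W_B$ satisfy the hypothesis of Lemma 4 with $b=1+1/\delta$ and $h=0$. Apply that lemma with $S=Y$. Convexity and the chain $Y-X-(A,B')$ bound its conditional divergence by $\kappa_1$. Therefore

$$\mathsf{KL}(\tilde P_{B'|Y}\|\nu_B)\le I(B;Y)+(1+1/\delta)\kappa_1.$$

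Adding $\mathsf{KL}(P_Y\|\pi_Y^m)$ to both sides gives

$$\mathsf{KL}(\tilde P_{B'Y}\|\nu_B\times\pi_Y^m)\le J_B+(1+1/\delta)\kappa_1.\tag{17}$$

Next use Lemma 5 with parameters $(s,1)$ in place of $(\theta,\delta)$, and with $M=1/q$. Since $2s/q=\delta$, the channels $W_Y^{(s)}$ and $W_Y^{(\delta)}$ satisfy the hypothesis of Lemma 4 with $b=2$ and $h=0$. Apply that lemma with $S=B'$, followed by (13) and convexity:

$$\mathsf{KL}(\tilde P_{Y'|B'}\|\nu_Y)\le\delta\,\mathsf{KL}(\tilde P_{Y|B'}\|\pi_Y^m)+2\kappa_2.\tag{18}$$

Combining (16)–(18),

$$\begin{aligned}\mathsf{KL}(\tilde P_{B'Y'}\|\mu N_1)&\le(1-\delta)\,\mathsf{KL}(\tilde P_{B'}\|\nu_B)+\delta\,\mathsf{KL}(\tilde P_{B'Y}\|\nu_B\times\pi_Y^m)+2\kappa_2\\&\le\delta J_B+2\kappa_1+2\kappa_2.\end{aligned}$$

Together with (14), this proves (15).

*Step 2: the case $g=1$.* Extend each operator $K$ to an operator $\bar K$ on all functions, by letting it fix the constants. If $P'=f\mu$, then

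$$\|P'\|_{N_0}^2=\langle f,(\bar K_E^{\otimes n}\otimes\bar K_Z^{\otimes m})f\rangle_\mu.$$

The same formula holds for $N_1$, with the operators $\theta K_B$ and $sK_Y$. The order $\preceq$ between positive semidefinite operators is preserved by tensor products. For $g=1$, conditions (7) and (8) thus give $\|\cdot\|_{N_0}\le\|\cdot\|_{N_1}$. By Lemma 6 and (15),

$$J_E\le\Phi_{N_0}(w)\le\Phi\le J_B.$$

*Step 3: the case $g<1$.* Put $u=s(t/s)^{1/(1-g)}=s\xi\le1$, so that $t=s^gu^{1-g}$. Let $N_2$ be the channel that reveals all of $A^n$, and reveals each $X_j$ independently with probability $u$. Its single-letter operators are $I$ and $uI$, which commute with those of $N_1$. We have

$$K_E\preceq(\theta K_B)^g,\qquad K_Z\preceq tK_Y\preceq(sK_Y)^g(uI)^{1-g}.$$

Taking tensor products, and using Hölder's inequality in a common eigenbasis, we obtain

$$\|P'\|_{N_0}^2\le\big(\|P'\|_{N_1}^2\big)^g\big(\|P'\|_{N_2}^2\big)^{1-g}.\tag{19}$$

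Scale $w$ so that $\mathbb E_P\ln w=0$, and put $\bar w=\min(w,1)$. The norms are monotone on nonnegative measures, so $\|\bar wP\|_{N_1}^2\le e^\Phi$. Conditioning on $A^n$, whose law is $p_A^n$, and using convexity,

$$\|\bar wP\|_{N_2}^2\le\|P\|_{N_2}^2\le\max_{x^m}\prod_j\Big(1-u+\frac u{\pi(x_j)}\Big)\le e^{mu/q}\le e^{m\xi}.$$

Finally, $\mathbb E_Pw\le\|wP\|_{N_1}=e^{\Phi/2}$, and hence

$$-2\,\mathbb E_P\ln\bar w=2\,\mathbb E_P\ln\max(w,1)\le2\ln(1+e^{\Phi/2})\le\Phi+2\ln2.$$

Lemma 6, (19), (15) and $\delta\le\frac12$ now give

$$J_E\le\Phi_{N_0}(\bar w)\le2\Phi+m\xi+2\ln2\le J_B+m\xi+2\ln2.$$

Apply this bound to many independent repetitions of the encoder, and divide by their number. The constant $2\ln2$ disappears. ∎

### D. Rate and Equivocation at Eve

Fix $\lambda$, and let $(T,X)$ attain $C_\lambda$ with an input law $\pi$ satisfying (8). We first show that every input law $r$ satisfies

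$$\mathsf{KL}(rW_Y\|\pi_Y)-\lambda\,\mathsf{KL}(rW_Z\|\pi_Z)\le C_\lambda.\tag{20}$$

Add a new value of $T$, of probability $\varepsilon$, under which $X$ has law $r$. Scale the other probabilities by $1-\varepsilon$. The new output laws are at relative entropy $O(\varepsilon^2)$ from $\pi_Y$ and $\pi_Z$. The objective therefore becomes $(1-\varepsilon)C_\lambda$, plus $\varepsilon$ times the left side of (20), plus $O(\varepsilon^2)$. Optimality gives (20).

By (20), Lemma 4 applies to $W_Y$ and $W_Z^{(\lambda)}$ with $b=\infty$ and $h=C_\lambda$. Taking $S=A^n$ and using (13), every code satisfies

$$\mathsf{KL}(P_{Y^m|A^n}\|\pi_Y^m)\le\lambda\,\mathsf{KL}(P_{Z^m|A^n}\|\pi_Z^m)+mC_\lambda.$$

The chain $(B^n,E^n)-A^n-(Y^m,Z^m)$ shows that these two divergences equal $I(A^n;Y^m|B^n)+J_B$ and $I(A^n;Z^m|E^n)+J_E$. Proposition 2 then gives

$$I(A^n;Y^m|B^n)\le mC_\lambda+\lambda\big(I(A^n;Z^m|E^n)+m\xi\big).$$

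For a code as in Definition 1, the left side is at least $nR(D+\varepsilon)$, by the Wyner–Ziv converse [6], [1, Section V]. Also $I(A^n;Z^m|E^n)\le n(H(A|E)-\Delta+\varepsilon)$. Letting $\varepsilon\to0$ and using lower semicontinuity of $R$ proves (9).

### E. End of Proof

Consider the pairs

$$(x,y)=\big(I(T;Y|Q),\ I(T;Y|Q)-I(T;Z|Q)\big),\qquad Q-T-X-(Y,Z).$$

By time-sharing and the usual cardinality bounds, they form a compact convex set. The maximum of $(1-\lambda)x+\lambda y$ over this set is $C_\lambda$.

Put $\Lambda=H(A|E)-\Delta+k\xi\ge0$. By (9) and the minimax theorem, a single pair $(x,y)$ satisfies

$$(1-\lambda)\big(kx-R(D)\big)+\lambda\big(ky-R(D)+\Lambda\big)\ge0\qquad\text{for all }\lambda\in[0,1].$$

Thus $R(D)\le kx\le kI(T;Y)$ and $[R(D)-ky]_+\le\Lambda$. Use these $Q$ and $T$ in (3), with $U$ constant and $V$ attaining $R(D)$. Then (4) is at least $\Delta-k\xi$. ∎

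## VI. Application Examples and Discussion

In this section, entropies are in bits and $h_2$ is the binary entropy function. The source is a uniform bit. The main channel is noiseless and binary. Eve's channel is a binary symmetric channel (BSC) with crossover probability $\zeta\in(0,\frac12)$. Since

$$I(T;Y)-\lambda I(T;Z)\le(1-\lambda)H(X)+\lambda H(X|Z),$$

a uniform $T=X$ attains every $C_\lambda$, and $C_\lambda=1-\lambda+\lambda h_2(\zeta)$. Condition (8) holds with $q=\frac12$ and $t=(1-2\zeta)^2$.

### A. Erasures at Bob

This is the example of [1]. Bob observes $A$ with erasure probability $\beta\in(0,1)$, and Eve observes it through a BSC with crossover probability $\epsilon\in(0,\frac12)$. Here $K_B=1-\beta$ and $K_E=(1-2\epsilon)^2$, so

$$\gamma=\frac{2\log(1-2\epsilon)}{\log(1-\beta)}.$$

For $\beta\le4\epsilon(1-\epsilon)$, separation is optimal by [1, Proposition 1]. For every larger $\beta$, Theorem 1 shows that it fails when $\zeta$ is close to $\frac12$, and gives the exponent of the loss. The failure also extends to channels that are far from weak.

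**Proposition 3.** Suppose that $\beta(1-2\zeta)^2\le4\epsilon(1-\epsilon)<\beta$. For the Hamming distortion, $\Delta^*(k,0)>\Delta_{\rm in}(k,0)$ whenever $\beta<k<\beta/h_2(\zeta)$.

*Proof.* A BSC with crossover probability $x$ contracts mutual information by the factor $(1-2x)^2$ [11], and $I(U;A|B)=\beta I(U;A)$. The first part of Proposition 1 therefore applies to all variables in (3), with $\omega=4\epsilon(1-\epsilon)/\beta$. Hence $\Delta_{\rm in}(k,0)=h_2(\epsilon)-\beta+kh_2(\zeta)$.

In Theorem 2, take $T=X$ uniform, $\varphi=(-1)^X$ and $F=(-1)^{A_1+\dots+A_L}$. Then

$$G=\tfrac14(1-2\zeta)^2(1-2\epsilon)^{2L}-(1-\beta)^L,$$

which is positive for large $L$. ∎

The numerical results of [2], for $k=1$ and $\epsilon=\zeta=0.1$, suggest that the digital scheme remains optimal when Bob's side information is only more capable, that is, when $\beta\le h_2(\epsilon)$. For those parameters this is true, because $\beta\le h_2(\zeta)$ and nothing leaks. It is false in general: Proposition 3 applies to $k=1$, $\epsilon=0.1$, $\beta=0.4$ and $\zeta=0.05$.

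### B. Erasures at Eve

Now exchange the two side informations. Let Bob observe $A$ through the BSC, and let Eve observe it with erasure probability $\beta$. In the open range

$$4\epsilon(1-\epsilon)<\beta<h_2(\epsilon),$$

we have $I(A;E)>I(A;B)$, and neither less-noisy condition of [1] holds. Nevertheless, $\gamma>1$.

For instance, let $\epsilon=0.1$ and $\beta=0.45$. Then (7) holds with $g=1$, $\theta=55/64$ and $\delta=0.09$, so $s=0.0225$. For every $\zeta\in[0.425,\frac12)$ and every distortion measure, (9) and (5) show that $\mathcal R^*$ is exactly the set of tuples with

$$R(D)\le k,\qquad\Delta\le\beta-\big[R(D)-kh_2(\zeta)\big]_+.$$

The outer bound of [1, Theorem 2] is strictly larger. To see this, consider lossless transmission with $h_2(\epsilon)\le k<h_2(\epsilon)/h_2(\zeta)$. In that bound, take $V=A$, $T=X$ uniform and $Q$ constant. Let $U$ be $A$ erased with probability $kh_2(\zeta)/h_2(\epsilon)$. The bound then permits $\Delta=\beta kh_2(\zeta)/h_2(\epsilon)$, which exceeds the true value by

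$$\big(h_2(\epsilon)-kh_2(\zeta)\big)\big(1-\beta/h_2(\epsilon)\big)>0.$$

### C. Discussion

Against a weak eavesdropper, mutual information is the wrong way to compare the side informations. In the first example Bob can have more of it while separation fails. In the second Eve has more of it while separation is optimal.

Three questions are not settled here. At $\gamma=1$, we do not know whether the loss is always exactly zero for small $C_Z$. For $\gamma<1$, the exponent is shown to be attained by lossless transmission, and the loss at a fixed positive distortion may be smaller. Finally, when Eve's channel is strong the common layer $U$ can be useful, and Theorem 1 gives no criterion in that regime.
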